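# MINIMAX ADAPTIVE REPLACEMENT OF A PARTIALLY OBSERVED SYSTEM WITH AN UNKNOWN WEAR LAW

Claude

*Autonomous unpublished manuscript*

**Key Words:** Stochastic adaptive control, partial observations, replacement, nonparametric estimation, minimax regret.

## Abstract

We study the replacement of a unit that passes through at most $K$ hidden stages of wear and then fails. The unit is watched through a known noisy sensor of full rank. Costs arise only from replacements and from operation after failure, and the latter cost is never observed. The joint law of the $K$ transition times is unknown and arbitrary, except that the lifetime has an exponential tail on the scale of its own unknown mean. This holds whenever the lifetime is new better than used in expectation. We prove that the minimax regret over $T$ steps is $T^{K/(K+1)}$, up to logarithmic factors. For semi-Markov wear it is $\sqrt T$, in the same sense, for every $K$. The upper bounds are attained by a modified certainty equivalent policy based on maximum likelihood. The lower bounds hold for every such sensor, even if the true history of each discarded unit is disclosed.

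## I. Introduction

Most of the theory of adaptive control under partial observations assumes that the hidden process is a Markov chain of known size. An early complete analysis was given by Fernández-Gaucherand, Arapostathis and Marcus [7]. In their problem a unit fails at a constant unknown rate, a sensor of known accuracy reports on its condition, and a replacement restores it. Using the regeneration caused by replacements, they showed that a certainty equivalent policy is self-optimizing. Regeneration, however, does not depend on the Markov property, and a constant failure rate is often a poor description of wear [2]. This suggests asking how much of the statistical model is needed, and what it costs to do without it.

Rates of convergence are now available for finite hidden chains. Under positivity assumptions on the transition probabilities, regret of order $T^{2/3}$ is obtained in [17], and of order $\sqrt T$, with a known sensor, in [13]; see also [9]. An absorbing failure violates these assumptions. Episodic bounds such as those of [11] allow absorption, but carry powers of the episode length, which here is the unknown lifetime. Nonparametric schemes have been analyzed for age replacement with observed failures [8], and for impulse control and stopping of observed diffusions [4]–[5]. The closely related detection problem of [14] is treated by reinforcement learning in [6]. We know of no earlier minimax rate for a hidden wear process with a nonparametric law.

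In this paper we find that rate, up to logarithmic factors. We keep the cost structure of [7] and the assumption of a known noisy sensor, and we impose a scale-free tail condition on the lifetime. Let $m$ be the mean lifetime. If a class of wear laws has about $L^\kappa$ parameters up to age $L$, we obtain regret at most of order

$$1+\min\big\{T/m,\ \sqrt{T\,m^{\kappa-1}}\big\},$$

without knowledge of $m$. In the worst case over $m$, this is $\sqrt T$ for $\kappa\le1$ and $T^{\kappa/(\kappa+1)}$ for $\kappa\ge1$. We prove matching lower bounds for arbitrary $K$-stage wear ($\kappa=K$) and for semi-Markov wear ($\kappa=1$). Thus the binary problem of [7] has regret $\sqrt T$ with a nonparametric lifetime law. When a replacement costs more than two steps of failed operation, the geometric laws alone already force this rate.

Two facts drive the upper bound. First, the unobserved cost of a replacement rule can be estimated from the readings which that rule collects, by a statistic whose range does not grow with the lifetime. Second, postponing replacement until Mandl's discrepancy [12] has accumulated to a given level costs little, and reveals most of what any good rule would have seen. The allocation among levels, and the induction used to analyze it, adapt the inverse gap weighting of [1], [15]. Nested feedback is exploited for online learning in [3]. The likelihood estimate is standard [16], as is the change of measure in the lower bound [10]. The policy is tuned to the class of laws, and we make no claim about its computational cost.

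## II. A Partially Observed Replacement Problem with General Wear

Let $\mathbf X$ be a finite set of *conditions*, let $\mathbf F\subset\mathbf X$ be the *failed* ones, and let $0\notin\mathbf F$ denote *new*. The conditions outside $\mathbf F$ are called *working*. A *life history* is a sequence $w=(w_0,w_1,\dots)$ in $\mathbf X$, with $w_0=0$, which enters $\mathbf F$ at a finite age $\nu\geq1$ and remains there. A *wear law* $\mu$ is a probability law on life histories. Successive units have independent histories with law $\mu$, and the first unit is new at time $0$.

At each step, with the current unit of age $a$, one of two actions is taken.

- To *operate* costs $C\,I[a\ge\nu]$. The age becomes $a+1$, and a reading $Y_{a+1}$ is drawn from the law $Q(w_{a+1},\cdot)$ on a finite set $\mathbf Y$.
- To *replace* costs $R$. A new unit, of age $0$, is in place at the next step.

Here $C,R>0$ are known, and $I[\cdot]$ is the indicator function. Readings are independent given the life history. A policy chooses actions, possibly at random, from past readings and actions only. We write $\mathcal P_\mu,E_\mu$ for a single unit with law $\mu$, and $\mathcal P_w,E_w$ when its history is $w$. The first assumption below is in force throughout.

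**(A1)** The matrix $Q$ is known, its entries are positive, and its rows are linearly independent.

**(A2)** The mean $m:=E_\mu\nu$ is finite, and $\mathcal P_\mu\{\nu>zm\}\le Ae^{-z/A}$ for all $z\ge0$, where $A\ge1$ is a known constant.

The lifetime is *new better than used in expectation* (NBUE) if $E_\mu(\nu-a)^+\le m\,\mathcal P_\mu\{\nu>a\}$ for all integers $a\geq 0$. This includes every law with nondecreasing failure rate [2]. Since $\mathcal P_\mu\{\nu>a\}=E_\mu(\nu-a)^+-E_\mu(\nu-a-1)^+$, it implies $E_\mu(\nu-a)^+\le me^{-a/m}$. Hence $\mathcal P_\mu\{\nu>zm\}\le e^{2-z}$, and (A2) holds with $A=8$. The model of [7] has $\mathbf X=\{0,1\}$, a binary symmetric sensor, and a geometric lifetime with mean $1/\theta$.

### A. Replacement Rules and Regret

A *rule* is a stopping time $\tau\ge0$ of $Y_1,Y_2,\dots$, possibly randomized, giving the age at replacement. Its *record* is $(Y_1,\dots,Y_\tau)$. For bounded rules, define

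$$V_\mu(\tau,g):=R+CE_\mu(\tau-\nu)^+-gE_\mu(\tau+1),\qquad \Gamma(\mu):=\inf_\tau\frac{R+CE_\mu(\tau-\nu)^+}{E_\mu(\tau+1)}. \tag{2.1}$$

Large constant rules show that $\Gamma(\mu)\le C$. If $m<\infty$, then

$$V_\mu(\tau,g)=R-g(m+1)+(C-g)E_\mu(\tau-\nu)^++gE_\mu(\nu-\tau)^+ . \tag{2.2}$$

Let $\mathrm{Cost}_T$ be the total cost of steps $0,\dots,T-1$. The *regret* is $\mathrm{Reg}_T:=\mathrm{Cost}_T-T\,\Gamma(\mu)$.

Under any policy, append a replacement at step $T$. Let $N$ be the number of units used, $\nu_i$ their lifetimes, and $\tau_i$ their ages at replacement. Since $\sum_{i\le N}(\tau_i+1)=T+1$, we have for every $g$

$$\mathrm{Cost}_T-gT=\sum_{i=1}^N\big[R+C(\tau_i-\nu_i)^+-g(\tau_i+1)\big]+g-R. \tag{2.3}$$

Given the past at the installation of unit $i$, $\tau_i$ is a bounded rule, and the $i$th term has mean $V_\mu(\tau_i,g)$. This is nonnegative for $g=\Gamma(\mu)$, so $E\,\mathrm{Reg}_T\ge-R$ for every policy. Repeating one rule attains its ratio in (2.1). Therefore $\Gamma(\mu)$ is the optimal average cost when $\mu$ is known.

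### B. Classes of Wear Laws

For a class $\mathcal M$ of wear laws, let $\mathcal N(L,\eta)$ be the least size of a set of probability laws $\mu^\circ$ on $\mathbf X^L$ with the following property: under each $\mu\in\mathcal M$, the law of $(w_1,\dots,w_L)$ is at most $(1+\eta)\mu^\circ$ for some $\mu^\circ$ in the set.

**(A3)** There are $B\ge1$ and $\kappa\ge0$ such that $\log\mathcal N(L,\eta)\le BL^\kappa\log(2L/\eta)$ for all $L\ge1$ and $0<\eta\le1$.

The laws on $j$ points are dominated in this sense by at most $(3j/\eta)^j$ laws. Indeed, round each probability up to a multiple of $1/\lceil j/\eta\rceil$, and normalize. For a product of $k$ factors, do this to each factor with $\eta/(2k)$ in place of $\eta$. Domination is preserved under mappings. This verifies (A3) for the following classes, in the first two of which $\mathbf X=\{0,\dots,K\}$ and $\mathbf F=\{K\}$.

1. *$K$-stage wear*, $\mathcal M_K$: all laws on nondecreasing histories. There are at most $(L+1)^K$ histories up to age $L$, so $\kappa=K$, with $B$ depending on $K$.
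2. *Semi-Markov wear*, $\mathcal M_K^{\rm sm}\subset\mathcal M_K$: on entering a condition, the unit draws its sojourn time and next condition from an arbitrary law depending only on that condition. Up to age $L$ there are $K$ factors, each on at most $KL+1$ points, so $\kappa=1$, with $B$ depending on $K$.
3. *Hidden Markov wear*: $w$ is an unknown function of an unknown homogeneous Markov chain with at most $S$ states. Here $\kappa=0$, and $B$ is a multiple, depending on $|\mathbf X|$, of $S^2\log(2S)$.

## III. The Structure of Nearly Optimal Rules

Fix a horizon $T\ge2$, and put

$$\lambda:=\lceil c_0\log T\rceil,\qquad\Lambda:=\lambda^4,\qquad\varepsilon:=(\lambda T)^{-20}.$$

The letter $c$ denotes positive constants depending only on $A,Q,\mathbf F,C,R$. We take $c_0$ so large that $\lambda\ge c\log T$ and $ce^{-\lambda/c}\le\varepsilon$ for each of the finitely many such constants used below.

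By (A1), there are functions $\xi_x$ on $\mathbf Y$ with $\sum_yQ(x',y)\xi_x(y)=I[x=x']$. Let $\xi:=\sum_{x\in\mathbf F}\xi_x$. The *alarm* $\alpha$ is the first age $a\ge\lambda$ at which the average of $\xi$ over the last $\lambda$ readings is at least $1/2$. By Hoeffding's inequality, for every history $w$ and age $a$,

$$\mathcal P_w\{\alpha<\nu\wedge a\}\le a\varepsilon,\qquad\mathcal P_w\{\alpha\ge\nu+\lambda\}\le\varepsilon. \tag{3.1}$$

Fix an integer $1\le L\le\lambda T$. Let $\bar\sigma:=\alpha\wedge L$, and let $\mathcal S$ be the finite set of nonrandomized rules $\tau\le\bar\sigma$. Let $\gamma_\mu$ be the minimum over $\mathcal S$ of the ratio in (2.1), and set

$$r_\mu(\tau):=V_\mu(\tau,\gamma_\mu)\ge0,\qquad\tau\in\mathcal S.$$

Finally, let $\mathcal W_L$ be the set of wear laws with $E_\mu(\nu\wedge L)\ge L/(4\lambda^2)$.

**Lemma 3.1.** *Let $\mu\in\mathcal W_L$ and $\tau\in\mathcal S$.*

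*(i) $\gamma_\mu(L+1)\le c\lambda^3$, and $V_\mu(\tau,g)\le\Lambda$ for all $g\ge0$.*

*(ii) If $r_\mu(\tau)\le R/2$, then $E_\mu(\tau+1)\ge(L+1)/\Lambda$.*

*(iii) If $m<\infty$, then $\Gamma(\mu)\ge\min\{C,\gamma_\mu\}-CE_\mu(\nu-\bar\sigma)^+$.*

PROOF: By (3.1), $E_\mu(\bar\sigma-\nu)^+\le\lambda+L\varepsilon\le2\lambda$ and $E_\mu(\bar\sigma+1)\ge E_\mu(\nu\wedge L)$. This gives (i). If $r_\mu(\tau)\le R/2$, then $\gamma_\mu E_\mu(\tau+1)\ge R/2$, and (ii) follows from (i).

For (iii) we may assume $\Gamma(\mu)<C$. Given $g\in(\Gamma(\mu),C)$, choose a bounded nonrandomized rule $\tau'$ with $V_\mu(\tau',g)<0$. By (2.2), $V_\mu(\tau'\wedge\bar\sigma,g)\le CE_\mu(\nu-\bar\sigma)^+$. Hence $\gamma_\mu\le g+CE_\mu(\nu-\bar\sigma)^+$. Let $g\downarrow\Gamma(\mu)$. □

Let $\Delta_\tau(\mu,\mu')$ be the $\ell^1$ distance between the laws of the record of $\tau$ under $\mu$ and $\mu'$. The next result, proved in the Appendix, shows that this distance controls the unobserved cost. It is essential that the factor multiplying it does not grow with $L$.

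**Theorem 3.1.** *For $\mu,\mu'\in\mathcal W_L$, $\tau\in\mathcal S$ and $g\in\{\gamma_\mu,\gamma_{\mu'}\}$,*

$$|V_\mu(\tau,g)-V_{\mu'}(\tau,g)|\le\Lambda\big(\Delta_\tau(\mu,\mu')+L\varepsilon\big).$$

Now fix $\mu$, and let $\rho_a:=\mathcal P_\mu\{\nu\le a\mid Y_1,\dots,Y_a\}$. By (A1), this is defined for every string of readings. The optimality equation for $\mathcal S$ has terminal value $h_{\bar\sigma}=R-\gamma_\mu$ and, for $a<\bar\sigma$, reads

$$h_a=\min\{f_a\,;\,R-\gamma_\mu\},\qquad f_a:=C\rho_a-\gamma_\mu+E_\mu[h_{a+1}\mid Y_1,\dots,Y_a]. \tag{3.2}$$

Then $h_0=\min_{\mathcal S}r_\mu=0$. Mandl's discrepancy for the action "operate" is $\Phi_a:=f_a-h_a\ge0$. For a *tolerance* $\delta>0$, let $\sigma_\mu(\delta)$ be the first age $a<\bar\sigma$ with $\Phi_0+\dots+\Phi_a>\delta$, or $\bar\sigma$ if there is none.

**Theorem 3.2.** *The rules $\sigma_\mu(\delta)$ belong to $\mathcal S$ and are nondecreasing in $\delta$. Moreover,*

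*(i) $r_\mu(\sigma_\mu(\delta))\le\delta$;*

*(ii) $\mathcal P_\mu\{\tau>\sigma_\mu(\delta)\}\le r_\mu(\tau)/\delta$ for every $\tau\in\mathcal S$.*

PROOF: The first assertion is clear. Summing (3.2) up to $\tau$ gives

$$r_\mu(\tau)=E_\mu\Big[\sum_{a<\tau}\Phi_a+(R-\gamma_\mu-h_\tau)\Big],$$

in which every term is nonnegative. For $\tau=\sigma_\mu(\delta)$ the sum is at most $\delta$. The last term vanishes, since either $\tau=\bar\sigma$ or $\Phi_\tau>0$. This proves (i). On $\{\tau>\sigma_\mu(\delta)\}$ the sum exceeds $\delta$, which proves (ii). □

## IV. The Adaptive Replacement Problem

Let $\mathcal M$ be a known class satisfying (A3). The true law $\mu\in\mathcal M$ is unknown and satisfies (A2).

### A. Adaptive Policy

For a given horizon $T$, the following steps are carried out until time runs out.

*Pilot.* Replace each of the first $\lambda$ units at its alarm. Let $L$ be $\lambda$ times the largest of these alarm ages, so that $L\le\lambda T$. Put

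$$d:=\lceil BL^\kappa\log(2LT)\rceil+\lambda,\qquad n:=\Lambda^8d,$$

and let $J_0$ be the least positive integer with $2^{-J_0}\le R/6$.

*Opening phase.* Apply the rule $\bar\sigma$ to $n4^{J_0}$ units.

*Phase $J$, for $J=J_0,J_0+1,\dots$* Using only the records of the preceding phase, choose $\hat\mu\in\mathcal M\cap\mathcal W_L$ whose likelihood is at least half of the supremum over that set. If the set is empty, or if

$$\gamma_{\hat\mu}>C+\frac{2^{-J}}{L+1}, \tag{4.1}$$

then *abandon* replacement, and operate until time $T$. Otherwise, put

$$\sigma_0:=\bar\sigma,\qquad\sigma_i:=\sigma_{\hat\mu}(2^{-i}),\quad i=1,\dots,J,$$

and apply $\sigma_i$ to $n2^{J+i}$ units, for $i=0,\dots,J$.

Thus each tolerance is used with a frequency inversely proportional to its size. The adaptive policy $\pi^a$ runs this scheme afresh for $T=2,4,8,\dots$, with one replacement step between consecutive runs.

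### B. Estimation of the Wear Law

Consider one run, and write $\gamma=\gamma_\mu$ and $r=r_\mu$.

**Lemma 4.1.** *With probability at least $1-T^{-2}$, the pilot costs at most $\Lambda$ and, if it ends by time $T$, then*

$$\lambda m/2\le L\le2\lambda^2m,\qquad\mu\in\mathcal W_L,\qquad\Gamma(\mu)\ge\min\{C,\gamma\}-1/T. \tag{4.2}$$

PROOF: By (A2), $E_\mu\nu^2\le2A^3m^2$. The Paley–Zygmund inequality gives $\mathcal P_\mu\{\nu\ge m/2\}\ge1/(8A^3)$. Together with (A2) and (3.1), this shows that outside an event of probability $\lambda(T+3)\varepsilon$, the largest pilot lifetime lies in $[m/2,\lambda m]$, and every pilot unit has $\nu\wedge T\le\alpha<\nu+\lambda$.

The cost is then at most $\lambda(R+C\lambda)$, and the bounds on $L$ hold if the pilot ends by time $T$. They imply $m\le2T$ and $E_\mu(\nu-L)^+\le A^2me^{-\lambda/(2A)}\le m\varepsilon$. Hence $\mu\in\mathcal W_L$ and $E_\mu(\nu-\bar\sigma)^+\le(m+L^2)\varepsilon$. Now apply Lemma 3.1 (iii). □

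For the rest of this section we condition on a pilot satisfying (4.2). Call $\hat\mu\in\mathcal W_L$ *$\delta$-accurate* if

$$\Delta_\tau(\mu,\hat\mu)\le\frac{r(\tau)+\delta}{\Lambda^3}\qquad\text{for all }\tau\in\mathcal S. \tag{4.3}$$

This requires precise predictions for good rules, and allows rough ones for poor rules.

**Lemma 4.2.** *If $\hat\mu$ is $\delta$-accurate and $\delta\ge1/T$, then for all $\tau\in\mathcal S$,*

$$|\gamma_{\hat\mu}-\gamma|(L+1)\le\delta/4,\qquad r_{\hat\mu}(\tau)\le2(r(\tau)+\delta),\qquad r(\tau)\le2r_{\hat\mu}(\tau)+\delta.$$

PROOF: Write $\hat\gamma=\gamma_{\hat\mu}$. Since $L\varepsilon\le\delta/\Lambda^3$, Theorem 3.1 gives

$$|V_\mu(\tau,g)-V_{\hat\mu}(\tau,g)|\le2(r(\tau)+\delta)/\Lambda^2,\qquad g\in\{\gamma,\hat\gamma\}. \tag{4.4}$$

Choose $\tau^*,\hat\tau\in\mathcal S$ with $r(\tau^*)=r_{\hat\mu}(\hat\tau)=0$. Then

$$(\hat\gamma-\gamma)E_\mu(\tau^*+1)=-V_\mu(\tau^*,\hat\gamma)\le-r_{\hat\mu}(\tau^*)+2\delta/\Lambda^2,$$

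$$(\gamma-\hat\gamma)E_{\hat\mu}(\hat\tau+1)=-V_{\hat\mu}(\hat\tau,\gamma)\le-r(\hat\tau)+2(r(\hat\tau)+\delta)/\Lambda^2 .$$

Both right-hand sides are at most $2\delta/\Lambda^2$. By Lemma 3.1 (ii), $|\hat\gamma-\gamma|(L+1)\le2\delta/\Lambda\le\delta/4$. Combining this with (4.4), we get $|r(\tau)-r_{\hat\mu}(\tau)|\le(r(\tau)+\delta)/2$, and the other two inequalities follow. □

**Theorem 4.1.** *With conditional probability at least $1-\lambda\varepsilon$, the estimate of every phase $J$ that begins by time $T$ is $2^{-J}$-accurate.*

PROOF: Only phases with at most $T$ units can end by time $T$. There are at most $\lambda$ of these, and their indices satisfy $J+1\le\lambda$ and $2^{-J}\ge1/T$. For the analysis, let each of them run to completion. Given the past, the records of such a phase are independent. Let $\tilde\mu$ be the estimate computed from them.

*Step 1: the likelihood bound.* For a law $\mu'$, let $G_a$ be the square root of the likelihood ratio of $\mu'$ to $\mu$ for $(Y_1,\dots,Y_a)$. The squared Hellinger distance between the two laws of the record of $\tau$ is

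$$\mathcal H^2_\tau(\mu,\mu')=E_\mu(G_\tau-1)^2=2-2E_\mu G_\tau.$$

It is nondecreasing in $\tau$, because $G$ is a supermartingale. Let $\Sigma(\mu,\mu')$ be its sum over the units of the phase, and let $\ell(\cdot)$ be the likelihood of all their records. By independence,

$$E\sqrt{\ell(\mu')/\ell(\mu)}\le e^{-\Sigma(\mu,\mu')/2}.$$

Apply Markov's inequality to each of the $\mathcal N(L,1/T)$ dominating laws $\mu^\circ$. With probability at least $1-e^{-\lambda}\geq 1-\varepsilon$, they all satisfy

$$\Sigma(\mu,\mu^\circ)\le2d+\log\big(\ell(\mu)/\ell(\mu^\circ)\big).$$

For the one that dominates $\tilde\mu$, we have $\ell(\mu^\circ)\ge\ell(\tilde\mu)/e\ge\ell(\mu)/(2e)$. Its $\ell^1$ distance from $\tilde\mu$ on $\mathbf X^L$ is at most $2/T$, so $\Sigma(\mu^\circ,\tilde\mu)\le2$. The triangle inequality gives

$$\Sigma(\mu,\tilde\mu)\le4d+8\le12d. \tag{4.5}$$

From now on take $\mu'=\tilde\mu$, and write $\mathcal H_i:=\mathcal H_{\sigma_i}(\mu,\tilde\mu)$, with $\sigma_0=\bar\sigma$. For $\tau\in\mathcal S$,

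$$\Delta_\tau(\mu,\tilde\mu)=E_\mu|G_\tau^2-1|\le2E_\mu|G_\tau-1|+\mathcal H_0^2. \tag{4.6}$$

*Step 2: the opening phase.* With $\delta=2^{-J_0}$, (4.5) gives $\mathcal H_0^2\le12\delta^2/\Lambda^8$. Hence $\Delta_\tau\le2\mathcal H_0+\mathcal H_0^2\le\delta/\Lambda^3$, and $\tilde\mu$ is $\delta$-accurate.

*Step 3: induction.* Suppose that phase $J$ uses a $\delta$-accurate estimate $\hat\mu$, where $\delta=2^{-J}$. By (4.5),

$$\mathcal H_i^2\le12\,\delta\,2^{-i}/\Lambda^8,\qquad i=0,\dots,J.$$

Fix $\tau\in\mathcal S$. The events $D_i:=\{\sigma_{i+1}<\tau\le\sigma_i\}$, $i<J$, and $D_J:=\{\tau\le\sigma_J\}$ form a partition, and are determined by the record of $\tau$. For $i<J$, Theorem 3.2 (ii), Lemma 4.2 and (4.3) give

$$\mathcal P_\mu(D_i)\le2^{i+1}r_{\hat\mu}(\tau)+\Delta_\tau(\mu,\hat\mu)\le5\cdot2^i(r(\tau)+\delta).$$

The last bound holds for $i=J$ as well, since $2^J\delta=1$. On $D_i$ we have $G_\tau=G_{\tau\wedge\sigma_i}$, so by the Cauchy–Schwarz inequality,

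$$E_\mu\big[|G_\tau-1|\,I[D_i]\big]\le\sqrt{\mathcal P_\mu(D_i)}\;\mathcal H_i\le8(r(\tau)+\delta)/\Lambda^4.$$

Substituting in (4.6), we obtain

$$\Delta_\tau(\mu,\tilde\mu)\le\frac{17\lambda\,(r(\tau)+\delta)}{\Lambda^4}\le\frac{r(\tau)+\delta/2}{\Lambda^3}.$$

Thus $\tilde\mu$ is $(\delta/2)$-accurate. □

## V. Minimax Optimality of the Adaptive Policy

We first bound the regret of $\pi^a$, in expectation and along sample paths.

**Theorem 5.1.** *Assume (A1), and let $\mathcal M$ satisfy (A3). There is a constant $c_1$, depending only on $\kappa,A,Q,\mathbf F,C,R$, such that the following hold under $\pi^a$ for every $\mu\in\mathcal M$ satisfying (A2).*

*(i) For all $T\ge3$,*

$$E\,\mathrm{Reg}_T\le c_1(\log T)^{c_1}\Big(1+\min\big\{T/m,\ \sqrt{BTm^{\kappa-1}}\big\}\Big). \tag{5.1}$$

*In particular, $\pi^a$ is self-optimizing.*

*(ii) Almost surely, $\mathrm{Reg}_T$ is at most the right-hand side of (5.1) for all large $T$.*

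PROOF: Consider one run with horizon $T$. By Lemma 4.1, we need only treat a completed pilot satisfying (4.2). Put $g:=\min\{C,\gamma\}$. Let $N'$ be the number of units installed after the pilot, but before time $T$, before any inaccurate estimate, and before abandonment. Whether a unit is counted is determined at its installation.

*Mean excess costs.* Consider a phase $J$ with an accurate estimate, and let $\delta=2^{-J}$. The preceding phase had at least $n4^{J-1}$ units, so $\delta\ge1/T$ and Lemma 4.2 applies. If (4.1) holds, then $\gamma>C$, so $g=C$ and no later step costs more than $g$. Otherwise $(\gamma-g)(L+1)\le2\delta$. Then Theorem 3.2 (i) and Lemma 4.2 give

$$r(\sigma_i)\le3\cdot2^{-i},\qquad V_\mu(\sigma_i,g)\le5\cdot2^{-i},\qquad i=1,\dots,J, \tag{5.2}$$

while $V_\mu(\bar\sigma,g)\le\Lambda$. Thus the values $V_\mu(\cdot,g)$ of the rules of phase $J$ sum to at most $n2^J(\Lambda+5J)$. If the $j$th unit belongs to phase $J$, then $j\ge n4^{J-1}$. Taking the opening phase into account, we conclude that the values of the first $j\le N'$ rules sum to at most

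$$c\Lambda\min\{j,\sqrt{jn}\}. \tag{5.3}$$

*Number of units.* By (5.2), $r(\sigma_J)\le R/2$. Every rule of phase $J$ is at least $\sigma_J$, and $\bar\sigma$ is at least a minimizer of $r$. By Lemma 3.1 (ii), each counted unit therefore has $E_\mu(\tau+1)\ge(L+1)/\Lambda$. Also $\tau+1\le L+1$. Put

$$\bar N:=\lceil2\Lambda T/(L+1)\rceil+\Lambda^3.$$

If $N'>\bar N$, the first $\bar N$ cycles last less than $T$ steps in total. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-\bar N/(2\Lambda^2))\le\varepsilon$.

*Realized costs.* For the $j$th counted unit, let

$$Z_j:=R+C\min\{(\tau_j-\nu_j)^+,\lambda\}-g(\tau_j+1).$$

Then $|Z_j|\le\Lambda$, and the conditional mean of $Z_j$ is at most $V_\mu(\tau_j,g)$. By (3.1), outside an event of probability $T\varepsilon$, the truncation at $\lambda$ is never active. Outside an event of probability $\varepsilon$, the centered partial sums up to $N'\wedge\bar N$ stay below $\Lambda\sqrt{2\lambda\bar N}$, by the maximal Azuma–Hoeffding inequality. An unfinished cycle adds at most $g(L+1)\le\Lambda$ to the regret.

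Together with Lemma 4.1, Theorem 4.1 and (5.3), this shows that with probability at least $1-1/T$,

$$\max_{t\le T}\mathrm{Reg}_t\le c\Lambda^2\min\big\{\bar N,\sqrt{\bar Nn}\big\}.$$

By (4.2), up to powers of $\lambda$ depending only on $\kappa$, $\bar N$ is at most $1+T/m$ and $n$ is at most $Bm^\kappa$. So the last bound has the form (5.1). The exceptional event contributes at most $\max\{R,C\}$ to the expected regret. Summing over the runs $T=2^k$ proves (i), and the Borel–Cantelli lemma proves (ii). □

**Corollary 5.1.** *Under (A1) and (A2), and up to constant and logarithmic factors, the expected regret of $\pi^a$ is at most*

*(i) $T^{K/(K+1)}$ for $K$-stage wear;*

*(ii) $\sqrt T$ for semi-Markov wear;*

*(iii) $1+S\sqrt{T/m}$ for hidden Markov wear with $S$ states.*

PROOF: In (i), use the first term of the minimum in (5.1) if $m\ge T^{1/(K+1)}$, and the second otherwise. The other two cases are immediate. □

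Part (iii) needs neither mixing nor identifiability of the underlying chain. For the model of [7] it gives $1+\sqrt{\theta T}$, uniformly over $\theta\in(0,1]$.

We turn to lower bounds. A controller who knows the few ages at which failure can occur needs less evidence before acting, and so detects failure sooner. We construct laws with more such ages than can be learned in $T$ steps.

Let $u:=\lceil\log T\rceil$, let $M\le T$ be a positive multiple of $u^3$, and put $H:=2(K+1)Mu^2$. Divide the ages, starting from $0$, into *blocks* of length $u^2$. Fix $W$ distinct *patterns*. Each assigns a working condition to each of the first $KM$ blocks, beginning with $0$. The next $M$ blocks are called *slots*. For each pattern, divide the slots into *groups* of $u^3$ consecutive slots, so that there are $WM/u^3$ groups in all. A configuration $\omega$ selects one *live* slot in each group.

Under the law $\mu_\omega$, a unit follows a uniformly chosen pattern, and then stays in a fixed working condition $x_0$ until it fails. With probability $u^{-2}$, it fails at the first age of a uniformly chosen live slot of its pattern. Otherwise it fails at age $H$. After failure it stays in a fixed condition $x_1\in\mathbf F$. For large $T$ these lifetimes are NBUE, since $H/4\le\nu\le H$ and $m\ge3H/4$. The following is proved in the Appendix.

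**Lemma 5.1.** *If $T$ is large enough, depending only on $K,Q,C,R$, there is $g\in(0,2R/H]$ with the following properties.*

*(i) $\Gamma(\mu_\omega)\le g$ for all $\omega$.*

*(ii) Let $\bar\mu$ be obtained by fixing the live slots in at most a fraction $1/u$ of the groups, and averaging $\mu_\omega$ uniformly over the remaining choices. Then $V_{\bar\mu}(\tau,g)\ge u^{-2}$ for every bounded rule $\tau$.*

Let $\mathcal R_T(\mathcal M)$ be the infimum over policies of the supremum of $E\,\mathrm{Reg}_T$ over those $\mu\in\mathcal M$ that satisfy (A2).

**Theorem 5.2.** *Assume (A1), and let $A\ge8$. In each case below there is a constant $c_2$, independent of $T$, such that for all large $T$:*

*(i) for $K$-stage wear, $K\geq1$,*

$$\frac{T^{K/(K+1)}}{c_2(\log T)^7}\le\mathcal R_T(\mathcal M_K)\le c_2(\log T)^{c_2}\,T^{K/(K+1)};$$

*(ii) for $\mathcal M_K^{\rm sm}$, the same bounds hold with $\sqrt T$ in place of $T^{K/(K+1)}$;*

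*(iii) if there are at least two working conditions and $\mathcal M$ consists of all wear laws, then $\mathcal R_T(\mathcal M)\ge T/(c_2(\log T)^7)$.*

*The lower bounds use only NBUE lifetimes. They remain valid if the controller is told the life history of each unit when it is replaced.*

PROOF: The upper bounds follow from Corollary 5.1. For the lower bounds, choose the patterns as follows.

For (i), take $M=u^3\lceil T^{1/(K+1)}\rceil$, $x_0=K-1$ and $x_1=K$. Number the blocks from $0$. For $k=1,\dots,K-1$, let the jump from $k-1$ to $k$ occur at the start of any block with index in $[kM,(k+1)M)$. This gives $W=M^{K-1}$ patterns. For (ii), use the one-stage version of this construction, with a single jump from $0$ to the failed condition. For (iii), set $K=1$ and $M=u^3$ in the construction, and let blocks $1,\dots,M-1$ take either of two working conditions, so that $W=2^{M-1}$.

Put $n_0:=\lfloor T/(2H+2)\rfloor$. In each case $n_0\le WM/u^4$, which is a fraction $1/u$ of the number of groups.

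Fix a policy, draw $\omega$ uniformly, and apply (2.3) with $\Gamma(\mu_\omega)$ in place of $g$. The terms with $i>n_0$ have nonnegative mean given $\omega$. The terms with $i\le n_0$ can only decrease if $\Gamma(\mu_\omega)$ is replaced by the number $g$ of Lemma 5.1.

Condition on the past at the installation of unit $i\leq n_0$, including the full histories of the earlier units. Each earlier history reveals at most one live slot, and carries no other information about $\omega$. The conditional law of unit $i$ is therefore of the form $\bar\mu$. By Lemma 5.1 (ii), the regret averaged over $\omega$ satisfies

$$E\,\mathrm{Reg}_T\ge u^{-2}E\min\{N,n_0\}-R.$$

If $N\ge n_0$ with probability at least $1/2$, this is at least $n_0/(2u^2)-R$, which has the asserted order in each case.

On $\{N<n_0\}$, at most $n_0(H+1)\le T/2$ steps are spent on replacements or on working units, so $\mathrm{Cost}_T\ge CT/2$. If this event has probability at least $1/2$, then $E\,\mathrm{Reg}_T\ge(C/4-g)T\ge CT/8$ for large $T$. In either case, some $\omega$ has the required regret. □

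We finally compare the case $K=1$ with the one-parameter family of [7].

**Theorem 5.3.** *Assume (A1), $\mathbf X=\{0,1\}$ and $R>2C$. Then the minimax expected regret over the geometric lifetimes, $\theta\in(0,1]$, is at least $\sqrt T/(c_3(\log T)^2)$, for some constant $c_3$ and all large $T$.*

PROOF: Let $\delta:=T^{-1/2}$, and consider the geometric laws $\mu_\pm$ with means $R/C-1\pm\delta$. By (2.2) and (2.3) with $g=C$,

$$E_\pm\mathrm{Cost}_T-CT\ge\mp C\delta\,E_\pm N-R.$$

Under $\mu_+$, the rule $\tau=\alpha\wedge\lambda^2$ has $E_+(\nu-\tau)^+\le\delta/2$ and $E_+(\tau+1)\le c\lambda$, by (3.1). Hence (2.2) gives $\Gamma(\mu_+)\le C-\delta/(c\lambda)$. Since $\Gamma(\mu_-)\le C$, we obtain

$$E_+\mathrm{Reg}_T\ge\frac{\delta T}{c\lambda}-C\delta E_+N-R,\qquad E_-\mathrm{Reg}_T\ge C\delta E_-N-R.$$

The likelihood ratio of $T+1$ lifetimes has second moment at most $(1+c\delta^2)^{T+1}$ under $\mu_-$, which is bounded. As $N\le T+1$, the Cauchy–Schwarz inequality gives $(E_+N)^2\le cT\,E_-N$. If $E_+N$ is less than a small enough multiple of $T/\lambda$, the first regret is at least of order $\sqrt T/\lambda$. Otherwise the second is at least of order $\sqrt T/\lambda^2$. □

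**Remark 5.1:** The exponent in Theorem 5.2 (i) is caused by the noise. If failures were observed exactly and $R\le C(m+1)$, then (2.2) shows that replacement at failure would be optimal for every wear law.

**Remark 5.2:** Some tail condition is needed for a uniform bound. Let $\nu=1$, except with probability $T^{-2}$, when $\nu$ equals a very large number. A one-sided sequential test retains the long-lived units with probability bounded away from zero, so $\Gamma(\mu)$ can be made arbitrarily small. Yet with high probability no such unit appears in $T$ steps, and every policy has linear regret.

**Remark 5.3:** Theorem 5.2 leaves the logarithmic factors open. It also does not cover operating costs that vary among the working conditions.

## Appendix

Inverting the sensor at every age would estimate the time spent in failure with a variance that grows with the lifetime. The next lemma discards the ages at which the unit was evidently working. To avoid bias, the decision to discard an age is made without using the reading at that age.

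**Lemma A.1.** *For each $\tau\in\mathcal S$ there is a function $\Psi$ of its record such that $|\Psi|\le c\lambda^2$ and, for every life history $w$,*

$$|E_w\Psi-E_w(\tau-\nu)^+|\le cL\varepsilon.$$

PROOF: For $1\le a\le L$ and $y\in\mathbf Y$, let $\tau^{a,y}$ be the value of $\tau$ when the reading $Y_a$ is changed to $y$. Note that $\{\tau^{a,y}\ge a\}=\{\tau\ge a\}$. Define

$$\psi_a:=\sum_{x\in\mathbf F}\xi_x(Y_a)\sum_yQ(x,y)\,I[\tau^{a,y}>a],\qquad\chi_a:=I\big[a\le\min_y\tau^{a,y}\le a+\lambda\big].$$

Then $|\psi_a|\le c$, $\psi_a$ is a function of $Y_1,\dots,Y_a$, and $\chi_a$ is a function of $Y_1,\dots,Y_{a+\lambda}$ which does not involve $Y_a$.

The product $\psi_a\chi_a$ is determined by the record. Indeed, if $\tau<a$, it vanishes. If $a\le\tau\le a+\lambda$, then $\chi_a=1$. If $\tau>a+\lambda$, all the readings needed are in the record.

Fix $w$, and let $\mathcal F_t$ be generated by $Y_1,\dots,Y_t$. Integrating over $Y_a$ with the other readings fixed, we obtain

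$$E_w[\psi_a\chi_a]=I[\nu\le a]\;E_w\big[\chi_a\,\mathcal P_w\{\tau>a\mid\mathcal F_{a-1}\}\big].$$

The conditional probability vanishes unless $\tau\ge a$. If $\nu\le a\le\tau$ and $\chi_a=0$, then $\alpha\ge\tau>\nu+\lambda$, which has probability at most $\varepsilon$. Hence $E_w[\psi_a\chi_a]$ is within $\varepsilon$ of $\mathcal P_w\{\nu\le a<\tau\}$. With $\Psi_0:=\sum_a\psi_a\chi_a$, it follows that

$$|E_w\Psi_0-E_w(\tau-\nu)^+|\le L\varepsilon. \tag{A.1}$$

We next show that few terms are nonzero. Let $q_0$ be the least entry of $Q$. Each value of $Y_a$ has probability at least $q_0$, independently of the other readings, so

$$E_w[\chi_a\mid\mathcal F_{a-1}]\le\sum_y\mathcal P_w\{a\le\tau^{a,y}\le a+\lambda\mid\mathcal F_{a-1}\}\le q_0^{-1}\,\mathcal P_w\{a\le\tau\le a+\lambda\mid\mathcal F_{a-1}\}.$$

At most $\lambda+1$ of the events on the right occur together. Thus the adapted counting process $U_t:=\sum_{a\le t-\lambda}\chi_a$, whose jumps are at most $1$, satisfies

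$$E_w[U_\infty-U_t\mid\mathcal F_t]\le b_0:=\lambda+(\lambda+1)/q_0 .$$

Whenever $U$ first reaches a multiple of $\lceil2b_0\rceil$, Markov's inequality shows that it reaches the next multiple with conditional probability at most $1/2$. Therefore

$$\mathcal P_w\big\{U_\infty\ge\lambda\lceil2b_0\rceil\big\}\le2^{-\lambda}\le\varepsilon.$$

So $|\Psi_0|\le c\lambda^2$ outside an event of probability $\varepsilon$, and $|\Psi_0|\le cL$ always. Let $\Psi$ be $\Psi_0$ truncated at $\pm c\lambda^2$, and use (A.1). □

**Proof of Theorem 3.1:** Average Lemma A.1 over $w$ under each law. This gives

$$|E_\mu(\tau-\nu)^+-E_{\mu'}(\tau-\nu)^+|\le c\lambda^2\Delta_\tau(\mu,\mu')+cL\varepsilon.$$

The quantity $g(\tau+1)$ is a function of the record, and is at most $c\lambda^3$ by Lemma 3.1 (i). The result follows from (2.1). □

**Proof of Lemma 5.1:** Constants in this proof depend only on $K,Q,C,R$. Put $\varphi:=u^{-2}$ and $b:=\log M$, so that $3\log u\le b\le u$. Let

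$$D:=\sum_yQ(x_1,y)\log\frac{Q(x_1,y)}{Q(x_0,y)},$$

which is positive and finite by (A1). Let $m_0$ be the mean lifetime under the uniform mixture of the laws $\mu_\omega$, and define $g$ by

$$g(m_0+1)=R+\frac{C\varphi}{D}\Big(b-\tfrac12\log u\Big).$$

For large $T$, we have $R/(H+1)\le g\le2R/H<C$, and $gb=O(1)$. Every mixture $\mu$ of the laws $\mu_\omega$ has mean lifetime within $\varphi u^5\le\varphi H$ of $m_0$. So (2.2) gives, uniformly in $\tau$,

$$V_\mu(\tau,g)=(C-g)E_\mu(\tau-\nu)^++gE_\mu(\nu-\tau)^+-\frac{C\varphi}{D}\Big(b-\tfrac12\log u\Big)+O(\varphi). \tag{A.2}$$

(i) Given $\omega$, consider the following rule. Identify the pattern by maximum likelihood in each of its blocks. Within each live slot of that pattern, sum $\log(Q(x_1,Y_a)/Q(x_0,Y_a))$ from the start of the slot, and replace as soon as the sum reaches $b-\log u$. Replace at age $H$ at the latest.

The pattern is misidentified with probability $O(Me^{-u^2/c})$. If failure occurs at the start of a slot, the sum stays below its threshold throughout the slot with probability $O(e^{-u^2/c})$, by Hoeffding's inequality. Since $M\le T$ and $H=O(Tu^2)$, these events contribute $o(\varphi)$ to (A.2).

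Under $x_0$, the exponential of the sum is a martingale with mean one. Hence each of the $M/u^3$ live slots causes a premature replacement with probability at most $u/M$, and $gE_{\mu_\omega}(\nu-\tau)^+=O(\varphi)$. Under $x_1$, the summands are bounded and have mean $D$, so Wald's identity gives

$$E_{\mu_\omega}(\tau-\nu)^+\le\varphi(b-\log u)/D+O(\varphi).$$

By (A.2), $V_{\mu_\omega}(\tau,g)\le-\frac{C\varphi}{2D}\log u+O(\varphi)$, which is negative for large $T$. Thus $\Gamma(\mu_\omega)\le g$.

(ii) Fix a bounded rule $\tau$ and a pattern. Let $a_i$ be the first age of slot $i$. Let $\mathcal P_i$ be the law of the readings and of the randomization when failure occurs at $a_i$, and let $\mathcal P_H$ be the corresponding law for failure at $H$. Put

$$\beta:=\mathcal P_H\{\tau<H/2\},\qquad e_i:=E_i(\tau-a_i)^+,\qquad B_i:=\{a_i\le\tau<a_i+u^2\}.$$

The two laws agree before age $a_i<H/2$. By Markov's inequality, $\mathcal P_i(B_i)\ge1-\beta-e_i/u^2$.

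The event $B_i$ is determined by the data up to age $\tau\wedge(a_i+u^2-1)$. On these data, the relative entropy of $\mathcal P_i$ with respect to $\mathcal P_H$ is at most $D(e_i+1)$, by Wald's identity. The variational formula for relative entropy, applied to $b\,I[B_i]$, yields

$$D(e_i+1)\ge b\,\mathcal P_i(B_i)-\log\big(1+M\mathcal P_H(B_i)\big)\ge b(1-\beta)-\frac{be_i}{u^2}-M\mathcal P_H(B_i).$$

If $e_i\le b/D$, then $be_i/u^2\le1/D$, and therefore

$$e_i\ge\frac{b(1-\beta)-M\mathcal P_H(B_i)}{D}-O(1). \tag{A.3}$$

If $e_i>b/D$, then (A.3) holds trivially.

Under $\bar\mu$, each pair (pattern, slot) whose group is not fixed has probability $\varphi/(WM)$. Such pairs form at least a fraction $1-1/u$ of all pairs. For each pattern the events $B_i$ are disjoint, so $\sum_i\mathcal P_H(B_i)\le1$. Let $\bar\beta$ be the average of $\beta$ over the patterns. Summing (A.3) over these pairs, and using $b\le u$, we get

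$$E_{\bar\mu}(\tau-\nu)^+\ge\frac{\varphi b}{D}(1-\bar\beta)-O(\varphi).$$

The units that fail at age $H$ give

$$gE_{\bar\mu}(\nu-\tau)^+\ge g(1-\varphi)\bar\beta H/2\ge R\bar\beta/4.$$

Substituting both bounds in (A.2), we obtain

$$V_{\bar\mu}(\tau,g)\ge\frac{C\varphi}{2D}\log u+\bar\beta\Big(\frac R4-\frac{C\varphi b}{D}\Big)-O(\varphi).$$

Since $\varphi b\le1/u$, the right-hand side is at least $\varphi$ for large $T$. □
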